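# The Limits of Lifted Upper Bounds on the Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the partition function of a symmetric graphical model can be bounded from its lifted description. For MAP inference, the best bound that the lifted graph allows is a linear program. We show that for marginal inference the best bound is uncomputable, and that in the worst case no algorithm improves on the trivial bound $2^n$. For every $\varepsilon>0$, it is undecidable whether all binary models with a given lifted graph have $Z\le 2^{\varepsilon n}$ or some have $Z\ge 2^{(1-\varepsilon)n}$. This holds even for orbit partitions, and even if the algorithm sees the ground model up to any fixed radius. The construction needs high-order factors. For pairwise models with $q$ states we prove $Z\le q^{2n/5}Z_{\rm Bethe}$, which gives a lifted linear program within $\frac25\log q$ per variable of the best bound, up to an arbitrarily small error.

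## 1 Introduction

Lifted inference replaces a large graphical model by a small description of its symmetries and computes with that description. Lifted and counting belief propagation [15, 21] use an equitable partition, but give no upper bound on the partition function. Building on [7], Bui, Huynh and Sontag [8] obtained such a bound by lifting the tree-reweighted (TRW) objective [25] with an orbit partition, and tightened it with cycle and exchangeability constraints. They found that TRW weights can be incompatible with an equitable partition, and asked whether a compact description must be paid for with a worse entropy approximation. Later work lifted a large class of concave free energies [17] and higher-order mini-bucket bounds [12].

One source of looseness is unavoidable. Models with the same lifted graph can have different partition functions, and a lifted bound must cover all of them. The natural target is therefore the largest log-partition function per variable among these models. For MAP inference, the lifted local relaxation meets the corresponding target exactly. For log-supermodular models, Ruozzi [20] identified the largest partition function among graph covers. One might hope that sufficiently tight convex free energies converge to the target in general.

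We show that they do not, and that no other algorithm does. Our results are: (1) the best lifted bound is undecidable with the largest possible gap, $\varepsilon$ versus $1-\varepsilon$ bits per binary variable; (2) this persists for orbit partitions and with full knowledge of the ground model up to any fixed radius; and (3) for pairwise models, a shifted Bethe objective is an upper bound with a nontrivial guarantee.

Earlier lower bounds for lifted inference [3, 13] concern the growth of running time with the domain size. The closest earlier work is the refutation of the Aldous–Lyons conjecture [5, 6], which shows that the supremum of a local statistic over finite covers cannot be computed to arbitrary precision. We follow its idea of reducing from two-player games with entanglement. Our starting point is the recent undecidability theorem for linear games of Fu, Yu, Zhang and Zhao [11]; a similar theorem is due to Xu [26].

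We add two ingredients. We first modify the game so that the local structure of its group is the same as that of an explicit Coxeter group. We then turn the game into a binary model whose entropy is almost entirely decided by the value of the game. Two technical proofs appear in the supplementary material.

## 2 Background

**Lifted graphs.** A model $G$ is a factor graph on $n$ variables, which are binary until Section 6. Each factor has an ordered tuple of distinct arguments and a positive rational potential $\psi$. The partition function $Z(G)$ is the sum, over all assignments, of the product of the potentials. We write $\log$ for $\log_2$.

A partition of the variables and factors into cells is *equitable* if two conditions hold. First, factors in one cell have the same potential. Second, for each factor cell and argument position, the variables in that position come from a single cell, and all variables of that cell occur there equally often. The *lifted graph* $Q$ records the cells, their relative sizes, the potentials and these incidence counts.

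A model with a partition yielding $Q$ is a *realization* of $Q$. It is *symmetric* if its cells are the orbits of a group of automorphisms. The best bound per variable that $Q$ allows is
$$\Phi(Q)=\sup_{G\text{ realizes }Q}\frac{\log Z(G)}{n}.$$
If all potentials are at most $1$, then trivially $\Phi(Q)\le1$.

Finite covers of realizations are realizations. We use two facts about them.

- **(F1)** Every rational point of the local polytope is the average of an assignment on a finite cover [24]. Hence the supremum over realizations of the MAP score per variable equals the value of the local linear program, which can be solved on $Q$ [16].
- **(F2)** Let $\log Z_B(G)$ be the maximum of the Bethe objective. Then $\log Z_B(G)=\limsup_k\frac1k\log\mathbb E\,Z(\tilde G)$, where $\tilde G$ is a uniformly random $k$-fold cover [24]. Hence $\log Z_B(G)/n\le\Phi(Q)$.

**Linear games.** A *linear game* has a set $U$ of binary variables and a family $V$ of subsets of $U$, called *contexts*. A context may carry one equation, prescribing the sum of its variables modulo 2. Let $\mathcal B_v$ be the set of assignments to $v$ that satisfy its equation, if it has one.

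A referee picks a uniformly random pair $(u,v)$ with $u\in v$. Alice receives $u$ and returns a bit $a$. Bob receives $v$ and returns $b\in\mathcal B_v$. They win if $a=b|_u$. The value $\omega$ is the supremum of their winning probability when they answer by measuring a shared finite-dimensional quantum state.

In particular, let $A^u_a$ and $B^v_b$ be real positive semidefinite $N\times N$ matrices with $\sum_aA^u_a=\sum_bB^v_b=I$. Using them on a maximally entangled state shows that
$$\mathbb E_{(u,v)}\sum_b\operatorname{tr}\big(A^u_{b|_u}B^v_b\big)\le N\omega. \tag{1}$$
In the *$k$-fold repetition*, the players receive $k$ independent pairs of questions at once and must win all of them. Inequality (1) holds for the repeated game as well.

An *operator solution* assigns a self-adjoint unitary on a common nonzero space to each variable. Operators in a context must commute, and an equation with right-hand side $\beta$ requires their product to be $(-1)^\beta I$.

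**Theorem A** ([11, Theorem 1]). *From a Turing machine $M$ one can compute a linear game in which every context is an equation on three variables. If $M$ halts, the game has a finite-dimensional operator solution. Otherwise $\omega\le0.9135$.*

**Theorem B** ([10, Theorem 1]). *There are constants $C,c>0$ such that, for every game in which Bob's answer determines the only winning answer of Alice, the $k$-fold repetition has value at most $(1-C(1-\omega)^c)^{k/2}$.*

## 3 Limits of Lifted Bounds

Tightened relaxations use more than $Q$. They also look at how factors overlap and at which short cycles are present. To allow for this, define the *$r$-view* of a symmetric realization to be $Q$ together with the radius-$r$ neighborhood, in the factor graph, of one variable from each cell. Nodes are labeled by their cells and edges by argument positions.

**Theorem 1.** *Fix a rational $\varepsilon>0$ and an integer $r\ge1$. From a Turing machine $M$ one can compute a lifted graph $Q$, with binary variables and potentials in $(0,1]$, and a connected symmetric realization $G_0$, such that:*

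1. *If $M$ does not halt, every realization of $Q$ has $Z\le2^{\varepsilon n}$.*
2. *If $M$ halts, there are arbitrarily large connected symmetric realizations with the same $r$-view as $G_0$ and with $Z\ge2^{(1-\varepsilon)n}$.*

A *lifted bounding algorithm of radius $r$* receives an $r$-view and prints a finite or infinite sequence of rational numbers. We ask only that each printed number $\beta$ satisfy $\log Z\le\beta n+o(n)$ on the connected symmetric realizations with that view. This includes every convex upper bound whose regions, constraints and counting numbers are computed from the view. It also includes every computable hierarchy of such bounds.

**Corollary 2.** *For every lifted bounding algorithm and every $\varepsilon>0$, there is a connected symmetric binary model with potentials in $(0,1]$ and $\Phi(Q)\le\varepsilon$ on which every printed bound is at least $1-\varepsilon$.*

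*Proof.* We may take $\varepsilon$ rational. Run the algorithm on the view of $G_0$. If $M$ halts, part 2 prevents it from printing a number below $1-\varepsilon$. If it printed such a number for every non-halting $M$, the non-halting machines would be recursively enumerable. So it fails to do so for some non-halting $M$, and part 1 gives $\Phi(Q)\le\varepsilon$. ∎

In this example the lifted graph alone implies $Z\le2^{\varepsilon n}$. The algorithm has all the information it needs, but cannot derive the bound.

## 4 Linear Games with Predictable Neighborhoods

The *solution group* $\Gamma$ of a linear game [9] is generated by the variables and a central element $J$. All generators square to $1$, and variables in a context commute. An equation with right-hand side $\beta$ makes the product of its variables equal to $J^\beta$. Operator solutions are the unitary representations of $\Gamma$ with $J\mapsto-I$.

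Let $\bar\Gamma=\Gamma/\langle J\rangle$, and let $H_v\le\bar\Gamma$ be generated by the context $v$. Call an element of $\bar\Gamma$ *short* if it is a product of at most $2r+1$ elements of $\bigcup_vH_v$. Call a finite quotient of $\bar\Gamma$ *faithful* if every nontrivial short element stays nontrivial in it.

Our ground models will be built on faithful quotients. The difficulty is that, in general, one cannot decide which short elements are trivial. The next lemma removes this difficulty by spreading each variable over many layers. The use of auxiliary variables to shape a solution group goes back to Slofstra [22].

**Lemma 3.** *Fix $r$. From $M$ one can compute a linear game with contexts of size at most six, its groups $H_v$, a faithful quotient $\Omega_0$ and a rational $\kappa>0$, such that:*

1. *If $M$ does not halt, then $\omega\le1-\kappa$.*
2. *If $M$ halts, then $\Gamma$ has arbitrarily large finite quotients $\hat\Omega$ in which $J\ne1$ and for which $\hat\Omega/\langle J\rangle$ is faithful.*

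*Proof.* Take the game of Theorem A, with variables $x$ and equations $e$ having right-hand sides $\beta_e$. We may assume that every variable occurs in an equation. Put $\ell=4r+3$. The new variables are $y_{x,c}$ for $1\le c\le\ell$, $z_{e,c}$ for $1\le c<\ell$, and one further variable $y_*$. We call $c$ the *layer* of $y_{x,c}$. The contexts are:

- for each $e$ and $c<c'$, the six variables $y_{x,c},y_{x,c'}$ with $x\in e$, without an equation;
- for each $e$ and $c$, the equation
$$z_{e,c-1}+z_{e,c}+\sum_{x\in e}y_{x,c}=\beta_e\mathbf 1[c=\ell], \tag{2}$$
in which $z_{e,0}$ and $z_{e,\ell}$ are omitted;
- the singleton $\{y_*\}$, without an equation.

The old variable $x$ is represented by $\sum_cy_{x,c}$. Part 1 is proved in the supplementary material.

In $\bar\Gamma$, the $y_{x,c}$ with $x\in e$ generate an elementary abelian group, which by (2) contains every $z_{e,c}$. Let $\hat x=\prod_cy_{x,c}$, and let $\mathsf C$ be the quotient of $\bar\Gamma$ by the relations $\hat x=1$. Eliminating the $z_{e,c}$ and the $y_{x,\ell}$ leaves only involution and commutation relations. So $\mathsf C$ is a right-angled Coxeter group. It is infinite, because $y_*$ takes part in no commutation relation.

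We claim that a short element $w$ that is trivial in $\mathsf C$ is trivial in $\bar\Gamma$. For a layer $c$, let $\rho_c$ send $y_{x,c}$ to $\prod_{c'\ne c}y_{x,c'}$ for every $x$, and fix all other generators. This map respects the involution and commutation relations, since it preserves each of the abelian groups above. It fixes relation (2) for the other layers, and sends relation (2) for layer $c$ to the product of those relations. So $\rho_c$ is an endomorphism of $\bar\Gamma$. It kills every $\hat x$, and therefore factors through $\mathsf C$.

A short element $w$ can be written using $y$-generators from at most $4r+2$ layers. For an unused layer $c$ we have $w=\rho_c(w)$. If $w$ is trivial in $\mathsf C$, this equals $1$, proving the claim.

The Tits representation embeds $\mathsf C$ in a group of explicit integer matrices. We can therefore decide which short elements are trivial, and compute the $H_v$. Reducing the matrices modulo large integers gives faithful quotients of arbitrarily large size. Let $\Omega_0$ be the first one found.

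Suppose that $M$ halts, and let $(X_x)$ be an operator solution of the old game. Setting $y_{x,\ell}=X_x$ and all other variables to $I$ gives a finite-dimensional representation of $\Gamma$ with $J\mapsto-I$. Finitely generated linear groups are residually finite by Malcev's theorem, so $\Gamma$ has a finite quotient in which $J\neq1$. For $\hat\Omega$, take the image of $\Gamma$ in the product of this quotient with a large faithful quotient. ∎

## 5 From Games to Graphical Models

Each factor will choose a measurement for one of Bob's questions and impose linear conditions derived from it. When the measurements come from a perfect strategy, the factors repeat the same few conditions and little entropy is lost. When the game has small value, the conditions have almost full rank in every realization.

### 5.1 The Lifted Graph

Let $d$ be the number of pairs $(u,v)$ with $u\in v$ in the game of Lemma 3. The integers $k$ and $m$ will be chosen in Section 5.4.

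From now on $U$, $V$ and $\mathcal B_v$ refer to the $k$-fold repetition, whose question distribution we call $\mu$. Alice's answers $a$ lie in $\{0,1\}^k$, and $H_v=H_{v_1}\times\dots\times H_{v_k}$. Write $\alpha=(u,a)$ for a question and an answer of Alice, and let $s\le(2d)^k$ be the number of such pairs. Set
$$W=64^k,\qquad R=(2d)^{9k},\qquad L=k^2,\qquad K=LR,\qquad \eta=(1-C\kappa^c)^{k/2}.$$
Then $|H_v|\le W$ and $K\le R^2$. If $M$ does not halt, the repeated game has value at most $\eta$. We may take $C$ rational and $c$ an integer.

Choose a list $u_1,\dots,u_R$ in which each $u$ occurs exactly $R\mu(u)$ times. For each $t\in[R]$ and each answer $a$ we need a sign vector $\sigma_{t,a}\in\{\pm1\}^K$. The functions $a\mapsto\sigma_{t,a}(j)$ play the role of sampled coordinates of the long code [4]. For $j\ne j'$ define
$$S^\alpha_{jj'}=\sum_{t:\,u_t=u}\sigma_{t,a}(j)\sigma_{t,a}(j'),\qquad D^{\alpha\alpha'}_{jj'}=S^\alpha_{jj'}S^{\alpha'}_{jj'}-R\mu(u)\mathbf 1[\alpha=\alpha'],$$
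and give the symmetric matrix $D^{\alpha\alpha'}$ a zero diagonal.

**Lemma 4.** *One can compute signs for which $\sum_{\alpha,\alpha'}\|D^{\alpha\alpha'}\|_{\rm op}\le6s^2K^{3/4}R$.*

The proof is in the supplementary material. Fix such signs.

A *label* for $v$ is a family $P=(P_b)_{b\in\mathcal B_v}$ of orthogonal projections on $\mathbb R^{H_v}$ that sum to $I$ and have entries in $W^{-1}\mathbb Z$. The set $\mathcal L_v$ of labels is finite, nonempty and computable. For $\mu(u,v)>0$, put $P_{(u,a)}=\sum_{b:\,b|_u=a}P_b$. The *syndrome* of a matrix $X\in\mathbb R^{H_v\times[K]}$ is
$$\operatorname{Syn}_P(X)=\Big(\sum_aP_{(u_t,a)}X\sigma_{t,a}\Big)_{t:\ \mu(u_t,v)>0}.$$
For $X^1,\dots,X^m\in\{0,1\}^{H_v\times[K]}$, define
$$\psi_v(X^1,\dots,X^m)=\begin{cases}1&\text{if }\operatorname{Syn}_P(X^1)=\dots=\operatorname{Syn}_P(X^m)\text{ for some }P\in\mathcal L_v,\\ 2^{-WKm}&\text{otherwise.}\end{cases}$$

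The lifted graph $Q$ has a variable cell for each $(j,i)\in[K]\times[m]$, and a factor cell with potential $\psi_v$ for each $v\in V$. The argument $X^i(h,j)$ is taken from cell $(j,i)$, and every variable of that cell occurs exactly once in this position.

In any realization, all cells therefore have a common size $N$, so $n=KmN$. Each argument position is wired by its own permutation of $[N]$.

### 5.2 Upper Bound for All Realizations

A realization may wire the $K$ columns in unrelated ways. The next lemma shows that this does not help: each column separately defines a strategy for the game, and the signs suppress the cross terms. Put
$$\delta=L\eta+6s^2L^{3/4}R^{-1/4}.$$

**Lemma 5.** *Suppose that $M$ does not halt. Take any permutations $\pi_{v,h,j}$ of $[N]$ and any labels $P^{v,p}\in\mathcal L_v$ for $p\in[N]$. For $X\in\mathbb R^{N\times K}$, let $X^{v,p}(h,j)=X(\pi_{v,h,j}(p),j)$. Then the space of all $X$ satisfying $\operatorname{Syn}_{P^{v,p}}(X^{v,p})=0$ for every $v,p$ has dimension at most $\delta KN$.*

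*Proof.* Define isometries $E_{v,j}:\mathbb R^N\to\mathbb R^{[N]\times H_v}$ by
$$(E_{v,j}x)(p,h)=|H_v|^{-1/2}\,x(\pi_{v,h,j}(p)).$$
Let $\hat P^v_b=\bigoplus_pP^{v,p}_b$, and define $\hat P^v_\alpha$ in the same way. For $\alpha=(u,a)$, define a map into $\bigoplus_v\mathbb R^{[N]\times H_v}$ by
$$F_{\alpha,j}\,x=\Big(\sqrt{\mu(v|u)}\;\hat P^v_\alpha E_{v,j}\,x\Big)_{v\in V},$$
where components with $\mu(v|u)=0$ are zero. For every $u$ and $j$ we have $\sum_aF_{(u,a),j}^\top F_{(u,a),j}=I$. In particular, each $F_{\alpha,j}$ is a contraction.

Let $X$, with columns $x_1,\dots,x_K$, have all its syndromes zero. The projections belonging to different answers $a$ are mutually orthogonal, so each summand of a syndrome vanishes. Thus
$$Y_{t,a}X:=\sum_j\sigma_{t,a}(j)\,F_{(u_t,a),j}\,x_j=0\qquad\text{for all }t,a.$$
Hence $X$ lies in the kernel of $T=\frac1R\sum_{t,a}Y_{t,a}^\top Y_{t,a}$. The $N\times N$ blocks of $T$ are
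$$T_{jj}=I,\qquad T_{jj'}=\frac1R\sum_\alpha S^\alpha_{jj'}F_{\alpha,j}^\top F_{\alpha,j'}\quad(j\ne j').$$
Each dimension of the kernel gives the symmetric matrix $T-I$ an eigenvalue $-1$. So $\dim\ker T\le\|T-I\|_F^2$, a standard way of bounding rank (see [1]).

Put $\xi_j^{\alpha\alpha'}=F_{\alpha,j}F_{\alpha',j}^\top$. This is a contraction of rank at most $N$, so $\|\xi_j^{\alpha\alpha'}\|_F^2\le N$. By cyclicity of the trace,
$$\begin{aligned}\|T-I\|_F^2&=\frac1{R^2}\sum_{\alpha,\alpha'}\sum_{j\ne j'}S^\alpha_{jj'}S^{\alpha'}_{jj'}\,\langle\xi_j^{\alpha\alpha'},\xi_{j'}^{\alpha\alpha'}\rangle\\&\le\frac KR\sum_j\sum_\alpha\mu(u)\|\xi_j^{\alpha\alpha}\|_F^2+\frac{KN}{R^2}\sum_{\alpha,\alpha'}\|D^{\alpha\alpha'}\|_{\rm op}.\end{aligned}\tag{3}$$
For the second line we substituted the definition of $D^{\alpha\alpha'}$, and used
$$\sum_{j\ne j'}\langle\xi_j,\xi_{j'}\rangle\le K\sum_j\|\xi_j\|_F^2,\qquad\sum_{j,j'}D_{jj'}\langle\xi_j,\xi_{j'}\rangle\le\|D\|_{\rm op}\sum_j\|\xi_j\|_F^2.$$

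Now fix $j$, and set $A^u_a=F_{\alpha,j}^\top F_{\alpha,j}$ and $B^v_b=E_{v,j}^\top\hat P^v_bE_{v,j}$. These matrices are positive semidefinite and sum to $I$ for each question. Moreover,
$$A^u_a=\sum_v\mu(v|u)\sum_{b:\,b|_u=a}B^v_b.$$
Inequality (1) for the repeated game gives
$$\sum_\alpha\mu(u)\|\xi_j^{\alpha\alpha}\|_F^2=\sum_{u,a}\mu(u)\operatorname{tr}\big((A^u_a)^2\big)=\sum_{u,v}\mu(u,v)\sum_b\operatorname{tr}\big(A^u_{b|_u}B^v_b\big)\le N\eta.$$
Together with Lemma 4, this bounds (3) by $KN(L\eta+6s^2K^{3/4}/R)=\delta KN$. ∎

Let $\Lambda=2^{WK}\max_v|\mathcal L_v|$. This number does not depend on $m$.

**Lemma 6.** *If $M$ does not halt, then $\Phi(Q)\le\delta+\dfrac{|V|\log(\Lambda+1)}{Km}$.*

*Proof.* Fix any $P_0\in\mathcal L_v$. Letting $\tau,\tau_1,\dots,\tau_m$ range over syndromes of binary matrices, we have
$$\psi_v\le\sum_{P,\tau}\prod_i\mathbf 1[\operatorname{Syn}_P(X^i)=\tau]+2^{-WKm}\sum_{\tau_1,\dots,\tau_m}\prod_i\mathbf 1[\operatorname{Syn}_{P_0}(X^i)=\tau_i].$$
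The coefficients on the right add up to at most $\Lambda+1$.

Multiply these inequalities over the $|V|N$ factors of a realization and expand. Each resulting term fixes one label per factor. For each $i$, it then imposes an affine system on the $KN$ variables in the cells $(\cdot,i)$.

By Lemma 5, each of these systems has a solution space of dimension at most $\delta KN$. An affine space of dimension $f$ contains at most $2^f$ binary points, because some $f$ coordinates determine the rest. Hence $Z\le(\Lambda+1)^{|V|N}2^{\delta KNm}$. ∎

### 5.3 Symmetric Realizations

Let $\Omega$ be a faithful quotient. Define a realization $G(\Omega)$ by indexing every cell by the group $\Omega^k$, and giving the factor $(v,p)$ the variable $(j,i,hp)$ as its argument $X^i(h,j)$.

The arguments of a factor are distinct, because $H_v$ injects into $\Omega^k$. The model is connected, because the $H_v$ generate $\Omega^k$ and every factor meets every variable cell. It is symmetric, because right translations are automorphisms and act transitively on each cell.

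The $r$-view of $G(\Omega)$ does not depend on $\Omega$. Indeed, a walk is determined by its starting point and its sequence of cell and position labels. The neighborhood of radius $r$ is determined by which such walks of length at most $2r+1$ are closed. Each step multiplies the index on the left by an element of some $H_v$. So a walk that returns to its starting cell is closed exactly when $k$ short elements, one for each coordinate, are trivial in $\Omega$. By faithfulness, this happens exactly when they are trivial in $\bar\Gamma$.

**Lemma 7.** *Let $\hat\Omega$ be as in part 2 of Lemma 3, and let $\Omega=\hat\Omega/\langle J\rangle$. Then*
$$\frac{\log Z(G(\Omega))}n\ge1-\frac{\log(3KW^2)}L.$$

*Proof.* Consider the real functions $f$ on $\hat\Omega$ with $f(Jg)=-f(g)$. Choosing coset representatives identifies this space with $\mathbb R^\Omega$. Left translation by a variable $y$ of the unrepeated game is a symmetric signed permutation matrix $\lambda_y$, with underlying permutation $p\mapsto yp$. These matrices form an operator solution.

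Give the answer $a$ to $y$ the projection $(I+(-1)^a\lambda_y)/2$. Give an assignment to a context the product of the projections of its at most six variables. This product is zero if the assignment violates the equation.

Taking $k$-fold tensor products yields projections $A^u_a$ and $B^v_b$ on $\mathbb R^N$, where $N=|\Omega|^k$. They have entries in $W^{-1}\mathbb Z$, and they sum to $I$ for each question. Each $B^v_b$ is block diagonal over the cosets $H_vp$, and
$$A^u_a=\sum_{b:\,b|_u=a}B^v_b\qquad\text{whenever }\mu(u,v)>0. \tag{4}$$

For $X\in\{0,1\}^{N\times K}$, define the global syndrome
$$\Sigma(X)=\Big(\sum_aA^{u_t}_aX\sigma_{t,a}\Big)_{t\in[R]}\in\mathbb R^{RN}.$$
Each matrix $\sum_a\sigma_{t,a}(j)A^{u_t}_a$ is orthogonal, and by (4) has at most $W$ nonzero entries per row. Every coordinate of $\Sigma(X)$ thus lies in $W^{-1}\mathbb Z\cap[-KW,KW]$, a set of size at most $3KW^2$. Some fiber $\mathcal F$ of $\Sigma$ therefore has at least $2^{KN}(3KW^2)^{-RN}$ elements.

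Give the factor $(v,p)$ the label $P_b(h,h')=B^v_b(hp,h'p)$. By (4) and block diagonality, its syndrome is the restriction of $\Sigma$ to the coset $H_vp$ and to the indices $t$ with $\mu(u_t,v)>0$. So every assignment in $\mathcal F^m$ has weight $1$, and $Z\ge|\mathcal F|^m$. ∎

### 5.4 Proof of Theorem 1

For fixed $M$ and $k\to\infty$,
$$\delta\le k^2(1-C\kappa^c)^{k/2}+6k^{3/2}(2d)^{-k/4}\to0,\qquad\frac{\log(3KW^2)}L=\frac{O(k)}{k^2}\to0.$$
All these quantities are computable. Find $k$ for which both are below $\varepsilon/2$. Then choose $m$ with $|V|\log(\Lambda+1)\le\varepsilon Km/2$, and output $Q$ and $G_0=G(\Omega_0)$.

Part 1 follows from Lemma 6. Part 2 follows from Lemmas 3 and 7, since all the models $G(\Omega)$ are connected and symmetric and have the same $r$-view. ∎

## 6 Upper Bounds for Pairwise Models

We now consider pairwise models on simple graphs, with $q$ states per variable. In this section realizations are also required to be simple. Covers of simple graphs are simple, so (F1) and (F2) still apply.

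The Bethe entropy is $\sum_xH(\tau_x)-\sum_eI(\tau_e)$, summed over nodes $x$ and edges $e$. As noted in [8], it is compatible with equitable partitions but does not give an upper bound. We show that a universal shift restores the bound. The proof conditions on a random set of variables, an idea from [2, 18] that was applied to mean-field bounds in [14, 19].

**Theorem 8.** *Every pairwise model on a simple graph satisfies $Z\le q^{2n/5}Z_B$. Consequently, for every $\zeta>0$ one can construct from $Q$ a linear program whose value $\beta$ satisfies*
$$\Phi(Q)\le\beta\le\Phi(Q)+\tfrac25\log q+\zeta.$$

*Proof.* Draw $X$ from the model, and let $\bar\theta$ be the expected sum of the log-potentials. Then $\log Z=\bar\theta+H(X)$. Put $B=\log Z_B-\bar\theta$. We must show that $H(X)\le B+\frac25n\log q$.

Let $g_i$ be the average of $H(X_x\mid X_S)$ over sets $S$ of size $n-i$ and nodes $x\notin S$. Then $g_1\le\dots\le g_n\le\log q$, and the chain rule gives $H(X)=\sum_ig_i$. The average conditional mutual information of two nodes outside $S$ is $g_i-g_{i-1}$.

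The marginals conditioned on any value of $X_S$ lie in the local polytope. Average their Bethe objective over $S$ and $X_S$. Since at most $\binom i2$ edges avoid $S$, we get
$$B\ge i\,g_i-\binom i2(g_i-g_{i-1})\qquad(i\ge2).$$
Conditioning on all variables also gives $B\ge0$.

With $y_i=g_i-2B/(3i)$, the displayed inequality reads $y_{i-1}\le\frac{i-3}{i-1}y_i$. Iterating from $n$ downward, for $i\ge2$ we obtain
$$g_i\le\frac{(i-1)(i-2)}{(n-1)(n-2)}\Big(\log q-\frac{2B}{3n}\Big)+\frac{2B}{3i}.$$

Taking disjoint copies of the model preserves both $H(X)/n$ and $b=B/n$, so we may let $n\to\infty$. Put $t_0=0.45$. Uniformly for $i\ge t_0n$, we have $g_i\le f(i/n)+o(1)$, where
$$f(t)=t^2\big(\log q-\tfrac23b\big)+\frac{2b}{3t}.$$
For smaller $i$ we use monotonicity. With $c_0=(1+2t_0^3)/3=0.394\ldots$, this gives
$$\frac{H(X)}n\le t_0f(t_0)+\int_{t_0}^1f(t)\,dt=c_0\log q+\tfrac23\,(1-\ln t_0-c_0)\,b.$$
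The coefficient of $b$ is $0.936\ldots<1$, which proves the first claim.

For the second claim, let $\Phi_B(Q)$ be the supremum of $\log Z_B/n$ over realizations. By (F2) and the first claim,
$$\Phi_B\le\Phi\le\Phi_B+\tfrac25\log q.$$
Maximizing each edge term of the Bethe objective over couplings of its two node marginals leaves a MAP problem, whose labels are distributions on $q$ states.

The scores of this problem have a computable modulus of continuity. Indeed, if each of two marginals moves by $t$ in total variation, a coupling can be repaired by moving it by at most $2t$. Since $Q$ fixes the number of edges per node, we can restrict the labels to a finite grid at a cost of at most $\zeta$ per node in every realization.

By (F1), the lifted local linear program of this finite MAP problem has a value $\beta_0$ with $\beta_0\le\Phi_B\le\beta_0+\zeta$. Take $\beta=\beta_0+\zeta+\frac25\log q$. ∎

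**Example 9.** On a triangle, let each potential be $1$ on equal states and $\gamma$ on unequal states. As $\gamma\to0$, we have $Z\to q$ and $Z_B\to1$. So the constant $2/5$ in the inequality $Z\le q^{2n/5}Z_B$ cannot be replaced by anything below $1/3$.

## 7 Discussion and Conclusion

The trade-off suggested in [8] exists, and it is not specific to spanning trees or to equitable partitions. For MAP inference, a linear program extracts the best bound that the lifted graph implies. For marginal inference, every lifted bounding algorithm misses that bound by almost one full bit per variable on some model. Orbit partitions, neighborhoods of fixed radius and unlimited tightening do not change this.

Theorem 1 is a worst-case statement, and its factors have very large arity. Theorem 8 shows that pairwise factors on simple graphs cannot produce the same gap. Theorem 1 also does not apply to methods that use global information about the ground model, since these can compute $Z$ by enumeration. The component counting in the lifted Kruskal algorithm of [8] is one use of such information.

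We have not determined the best guarantee that a lifted algorithm can achieve at a fixed arity, or the sharp constant between $1/3$ and $2/5$ in the Bethe inequality.

## Supplementary Materials

**Proof of Lemma 3, part 1.** We use the standard device of moving operators from one player to the other (see [23]). Let $d$ be the number of question pairs in the new game, and suppose that a strategy wins with probability more than $1-\nu/d$. It then loses with probability at most $\nu$ on each pair.

By Naimark dilation we may assume that the measurements are projective. Let $\phi$ be the shared state. Let $A_y$ be Alice's $\pm1$ observable for the variable $y$, and let $B^v_y$ be Bob's observable for $y$ in the context $v$. Alice's operators commute with Bob's, and $\|A_y\phi-B^v_y\phi\|\le2\sqrt\nu$. Applying this one letter at a time gives
$$\big\|A_{y_1}\cdots A_{y_p}\phi-B^{v_p}_{y_p}\cdots B^{v_1}_{y_1}\phi\big\|\le2p\sqrt\nu \tag{5}$$
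for any contexts $v_i\ni y_i$.

Define a strategy for the old game as follows. Given $x$, Alice measures $y_{x,1},\dots,y_{x,\ell}$ in order and returns the sum. Given $e$, Bob measures the contexts (2) for $c=1,\dots,\ell$ in order, and assigns to each $x\in e$ the sum of his outcomes for the $y_{x,c}$. If these three bits violate $e$, he gives an arbitrary legal answer, and we count the round as lost.

Fix $x\in e$. The probability of a lost round is $\langle\phi,F\phi\rangle$, where $F$ is a polynomial in both players' observables for the variables attached to $e$. In each monomial of $F$, replace Bob's word by the reversed word in Alice's observables, placed to the right of her own word. Call the result $F'$. By (5), $\|F\phi-F'\phi\|=O_\ell(\sqrt\nu)$.

Consider the algebra generated by the variables attached to $e$, subject to the relations of their contexts with $J=-1$. It is commutative and generated by involutions. It is therefore the algebra of functions on the classical solutions of the equations (2) for $e$. The polynomial $F'$ vanishes at every such solution, because players who read their outcomes from a common solution never lose.

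It follows that $F'$ is a linear combination of terms $w_1\varrho w_2$, where $w_1,w_2$ are words and $\varrho=0$ is a defining relation of a single context $v$. The coefficients and lengths are bounded in terms of $\ell$ alone, since the contexts attached to $e$ have the same form for every $e$, apart from the bit $\beta_e$.

Apply (5) to each term, using the context $v$ for the letters of $\varrho$. Bob's observables in $v$ satisfy its relations exactly, so each term maps $\phi$ to a vector of norm $O_\ell(\sqrt\nu)$.

The old game is thus lost with probability at most $C_\ell\sqrt\nu$, for a constant $C_\ell$ depending only on $\ell$. Fix a rational $\nu>0$ with $C_\ell\sqrt\nu<0.08$. If $M$ does not halt, this contradicts Theorem A. So $\kappa=\nu/d$ has the required property. ∎

**Proof of Lemma 4.** Choose all signs independently and uniformly. Fix $\alpha=(u,a)$ and $\alpha'=(u',a')$, and write $D=D^{\alpha\alpha'}$.

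Let $z_j$ be the vector with entries $\sigma_{t,a}(j)\sigma_{t',a'}(j)$, indexed by the pairs $(t,t')$ with $u_t=u$, $u_{t'}=u'$ and $(t,a)\ne(t',a')$. Then $D_{jj'}=\langle z_j,z_{j'}\rangle$ for $j\ne j'$.

The vectors $z_j$ are independent and identically distributed, with at most $R^2$ coordinates. The symmetric matrix $\Xi=\mathbb E\,z_jz_j^\top$ has entries in $\{0,1\}$, with at most two ones in each row. Hence $\operatorname{tr}\Xi^4\le16R^2$.

Each $S^\alpha_{12}$ is a sum of at most $R$ independent signs, so its eighth moment is at most $105R^4$. By Hölder's inequality,
$$(\mathbb E\,D_{12}^4)^{1/4}\le105^{1/4}R+R\le5R.$$

Now expand
$$\mathbb E\operatorname{tr}D^4=\sum_{j_1,j_2,j_3,j_4}\mathbb E\,D_{j_1j_2}D_{j_2j_3}D_{j_3j_4}D_{j_4j_1}.$$
A term with four distinct indices equals $\operatorname{tr}\Xi^4$. Every other nonzero term has $j_1=j_3$ or $j_2=j_4$. There are at most $2K^3$ such terms, and each is at most $(5R)^4$ by Hölder's inequality. Since $K\le R^2$,
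$$\mathbb E\operatorname{tr}D^4\le16K^4R^2+1250K^3R^4\le6^4K^3R^4.$$

Some choice of signs therefore satisfies the integer inequality
$$\sum_{\alpha,\alpha'}\operatorname{tr}\big((D^{\alpha\alpha'})^4\big)\le6^4s^2K^3R^4,$$
and exhaustive search finds one. For this choice, Hölder's inequality over the $s^2$ pairs gives
$$\sum_{\alpha,\alpha'}\|D^{\alpha\alpha'}\|_{\rm op}\le(s^2)^{3/4}\big(6^4s^2K^3R^4\big)^{1/4}=6s^2K^{3/4}R.\qquad∎$$
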